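# Attaining the optimal measurement of a pure state model by classical feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayashi's joint measurement on $n$ samples of a pure state is optimal for every monotone deviation measure. We realize it, up to an admixture of weight $O(n^{-2})$, by measuring each sample once in an adaptively chosen basis, and we prove that this order is the best possible. The smallest weight is $n^{-\Theta(m)}$ for groups of $m$ samples and $n^{-2^{\Theta(q)}}$ for a memory of $q$ qubits.

## 1 Introduction

The best estimate of an unknown quantum state generally requires a joint measurement on all the samples. An experiment usually has to measure each sample when it arrives, keeping only a classical record. It is therefore important to know how much of the optimum survives this restriction.

Holevo [1] reduced estimation problems with a group symmetry to the study of covariant measurements. In 1995, Massar and Popescu [2] found the best mean fidelity for $n$ samples of a pure spin 1/2 state. In 1997, Hayashi [3, Theorem 3] proved that, in any dimension $k$, one joint measurement $\Pi_n$ is minimax for all deviation measures increasing with the Fubini-Study distance. Its mean square error (MSE) is [3, Theorem 4]

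$$\frac{k-1}{n}-\frac{2k(k-1)}{3n^2}+\frac{k(k-1)(23k-7)}{45n^3}+O(n^{-4}).\tag{1}$$

He showed that the first term is also attained by *semiclassical* measurements, which apply $\Pi_m$ separately to groups of $m$ samples. He left open whether they attain the second term.

Adaptive measurements of single samples were later studied by Gill and Massar [4], by Bagan, Monras and Muñoz-Tapia [5], and by Girotti, Godley and Guţă [6]. Their asymptotic results concern the first order. Yi et al. [7] treated restricted joint measurements on three qubits. In 2026, the sample complexity of tomography with groups of bounded size was determined up to constant factors [8, 9], and the optimality of $\Pi_n$ was extended to prediction under relative entropy [10]. None of these works attains the second term of (1) with groups of bounded size.

How closely can the optimum of [3] be attained without storing the samples? We answer this for all monotone deviation measures at once, by approximating $\Pi_n$ itself. In §2 we describe the model. In §3 we write every covariant measurement as $(1-\varepsilon)\Pi_n+\varepsilon M'$ and call $\varepsilon$ its *defect*. In §4 we give the main result: for adaptive measurements of single samples, the smallest defect has order exactly $n^{-2}$ (Theorem 1). Thus they attain two terms of (1), and never the third.

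In §5 we vary the resources. Semiclassical measurements without feedback never attain the second term, which answers Hayashi's question (Theorem 2). With feedback, the attainable exponent of the defect grows linearly with the size of the groups (Theorem 3). It grows exponentially with the number of memory qubits (Theorem 4).

The construction is guided by Efron's observation [11] that second order loss of information comes from fluctuations of the Hessian of the log-likelihood. We suppress these fluctuations by a balancing rule, in the spirit of his biased coin design [12]. The proofs are collected in the Appendices.

## 2 Pure state model and classes of measurements

Let $\mathcal H=\mathbb C^k$ with $k\ge2$. The inner product is linear in its second argument. We represent pure states by unit vectors, write $\nu$ for their invariant probability measure, and put

$$d_{fs}(\psi,\phi)=\arccos|\langle\psi,\phi\rangle|,\qquad d_b=\sin d_{fs}.$$

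Both are metrics. A *deviation measure* $W$ is a bounded nondecreasing function of $d_{fs}$.

A measurement is a positive operator valued measure (POVM) $M$ on $\mathcal H^{\otimes n}$ whose outcome is a pure state. Its error is

$$\mathcal D^W(M)=\sup_\psi\int W(\psi,\phi)\,\langle\psi^{\otimes n},M(d\phi)\psi^{\otimes n}\rangle .$$

We identify $M$ with its compression to the symmetric subspace $\mathcal H_s^{(n)}$, whose dimension is $k_n=\binom{n+k-1}{k-1}$. Hayashi's measurement is

$$\Pi_n(d\phi)=k_n\,|\phi\rangle\langle\phi|^{\otimes n}\,\nu(d\phi).$$

**Definition 1.** A measurement is

- *$m$-semiclassical* if it applies $\Pi_m$ to each of $n/m$ groups and processes the outcomes classically;
- *adaptive $m$-semiclassical* if it measures successive groups of at most $m$ samples, each once, by POVMs that may depend on earlier outcomes;
- *of memory $D$* if it receives the samples one at a time, applies arbitrary instruments, and retains between arrivals only a $D$-dimensional quantum system and a classical record.

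Random choices are allowed in every class.

The positive constants $c,C$ depend only on $k$, and on $m$ or $D$ where these occur. They may change from line to line. Unless stated otherwise, $n$ is sufficiently large in terms of these parameters.

## 3 Defect of a measurement

Let $P_j(\phi)$ be the projection onto the subspace of $\mathcal H_s^{(n)}$ in which $j$ factors are orthogonal to $\phi$ and the others equal $\phi$.

**Definition 2.** For a measurement $M$, put

$$p_j=\frac1{k_n}\int\operatorname{tr}P_j(\phi)M(d\phi),\qquad \varepsilon(M)=1-p_0,\qquad \eta(M)=\sum_{j=0}^n jp_j .$$

We call $\varepsilon(M)$ the *defect*. The $p_j$ sum to one, so $\varepsilon(M)\le\eta(M)$.

Let $\bar M$ be obtained by applying one Haar random unitary to all samples and its inverse to the estimate. This averaging preserves each class in Definition 1. Let $r_j$ be the mean of $W$ when $d_b^2$ has the law $\mathrm{Beta}(j+k-1,\,n-j+1)$. The next lemma restates the results of Holevo and Hayashi with their remainder terms.

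**Lemma 1.** We have $\bar M=(1-\varepsilon(M))\Pi_n+\varepsilon(M)M'$ for some measurement $M'$. Moreover,

$$\mathcal D^W(M)\ge\mathcal D^W(\bar M)=\sum_jp_jr_j,\qquad \mathcal D^W(\Pi_n)=r_0\le r_1\le\dots\le r_n.\tag{2}$$

In particular, $\mathcal D^{d_b^2}(\bar M)=(k-1+\eta(M))/(n+k)$.

To estimate the defect, identify $v\in\mathcal H_s^{(n)}$ with the homogeneous polynomial $F(\psi)=\langle v,\psi^{\otimes n}\rangle$, and put $\|F\|=\|v\|$. Then

$$\|F\|^2=k_n\int|F|^2d\nu,\qquad |F(\psi)|\le\|F\|\ \text{ for unit }\psi,\qquad \|FG\|\le\|F\|\,\|G\|.$$

Every POVM can be refined into effects of rank one. Thus we may suppose that the record of a measurement determines a polynomial $F$, whose squared modulus is the likelihood, and an estimate $\phi$. For measurements of separate groups, $F$ is the product of the polynomials of the groups.

Draw $\psi$ from $\nu$. Given the record, its density is $k_n|F|^2/\|F\|^2$. Let $\tau$ be the distance from $F/\|F\|$ to the line spanned by $\langle\phi,\cdot\rangle^n$. Define the linear form $\Sigma$ and the distance $\Delta$ by

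$$\Sigma=dF(\psi)/F(\psi),\qquad \Delta=\operatorname{dist}\bigl(\Sigma,\ \mathbb C\langle\phi,\cdot\rangle\bigr).$$

**Lemma 2.** Under the joint law of $\psi$ and the record,

$$\varepsilon(M)=\mathbb E\,\tau^2,\qquad \eta(M)=\frac{\mathbb E\,\Delta^2}{n+k-1}.\tag{3}$$

For every event $\mathcal G$,

$$\eta(M)\le n^{-1}\mathbb E[\Delta^2;\mathcal G]+Cn^{k+1}\Pr(\mathcal G^c)^{1/3}.\tag{4}$$

The second identity in (3) is a form of Bargmann's representation of the number operator [13]. Both lemmas are proved in Appendix A.

## 4 Adaptive measurement of single samples

**Theorem 1.** Let $k\ge2$ and $n\ge2$.

(i) There is a covariant adaptive $1$-semiclassical measurement $M_n$, which measures every sample in an orthonormal basis, such that

$$\varepsilon(M_n)\le\eta(M_n)\le Cn^{-2}.$$

Hence, simultaneously for all deviation measures,

$$\mathcal D^W(M_n)\le\mathcal D^W(\Pi_n)+\frac C{n^2}\max_{j\ge1}\frac{r_j-r_0}{j}.$$

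(ii) Every adaptive $1$-semiclassical measurement $M$ satisfies

$$\varepsilon(M)\ge\frac3{35}\,\frac{k(k-1)}{(n+k-1)(n+k-2)},\qquad \mathcal D^W(M)\ge\mathcal D^W(\Pi_n)+(r_1-r_0)\,\varepsilon(M).$$

This remains true if only the first sample is measured alone and the others are then measured jointly.

**Corollary.** Let $W$ be $d_b^\gamma$ or $d_{fs}^\gamma$ with fixed $0<\gamma\le2$, or the indicator of $d_{fs}>t/\sqrt n$ with fixed $t>0$. The infimum of the error over adaptive $1$-semiclassical measurements is

$$\bigl(1+\Theta(n^{-2})\bigr)\,\mathcal D^W(\Pi_n).$$

In particular, their best MSE exceeds that of $\Pi_n$ by $\Theta(n^{-3})$.

The proofs are in Appendix B. By Lemma 1, $M_{n+1}$ has smaller mean infidelity $d_b^2$ than $\Pi_n$ for large $n$. In this sense, joint measurement saves less than one sample.

We now describe $M_n$. Put $n_1=\lfloor n/2\rfloor$, and let $u_t$ be the basis vector observed on the $t$-th sample.

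**First stage.** For a unit vector $\chi$, take a Haar random orthonormal basis, conditioned on $|\langle u,\chi\rangle|^2\ge1/(2k)$ for each of its vectors $u$. This condition has positive probability, so the law $Q_\chi$ of one basis vector satisfies $Q_\chi\le C\nu$. The map

$$\mathcal T_\chi(X)=k\int\langle u,Xu\rangle\,|u\rangle\langle u|\,Q_\chi(du)$$

is invertible on Hermitian matrices, because $\operatorname{tr}X\mathcal T_\chi(X)>0$ for $X\neq0$.

Start with any $\chi_0$. For $t\le n_1$, measure in such a basis with $\chi=\chi_{t-1}$. Put $Y_t=\mathcal T_{\chi_{t-1}}^{-1}(|u_t\rangle\langle u_t|)$, and let $\chi_t$ be a top eigenvector of $Y_1+\dots+Y_t$.

**Coordinates.** Complete $e_0=\chi_{n_1}$ to an orthonormal basis, and write linear forms as rows in this basis. If $\langle u_t,e_0\rangle\ne0$, then $\langle u_t,\cdot\rangle$ is proportional to $(1,a_t)$ with $a_t\in\mathbb C^{k-1}$. Put $b_t=a_t$ if $|\langle u_t,e_0\rangle|\ge n^{-1/2}$, and $b_t=0$ otherwise. Define

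$$A_t=\sum_{s\le t}b_s,\qquad S_t=\sum_{s\le t}b_sb_s^{\mathsf T}.$$

We write $a\cdot z=\sum_i a_iz_i$, and $|S|$ for the Hilbert-Schmidt norm.

**Second stage.** Fix $\beta_1,\dots,\beta_k\in\mathbb R^{k-1}$ such that the rows $(1,\beta_i)/\sqrt k$ form an orthogonal matrix. For $t>n_1$, take a Takagi factorization $S_{t-1}=V\operatorname{diag}(s_j)V^{\mathsf T}$, with $V$ unitary and $s_j\ge0$. Put $U=\pm\sqrt{-1}\,V$ with a fair random sign. Measure in the basis whose linear forms are $(1,U\beta_i)/\sqrt k$.

**Estimate.** Output the state $\phi$ with $\langle\phi,\cdot\rangle\propto(n,A_n)$. The measurement $M_n$ is the average of this procedure, as in §3.

The matrix $S_t$ describes the anisotropy of the log-likelihood at $e_0$. The second stage pushes it toward zero at a constant rate, reducing its typical size from about $\sqrt n$ to a constant.

## 5 Semiclassical measurement and quantum memory

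We first show that the semiclassical measurements of [3] do not have this accuracy.

**Theorem 2.** Every $m$-semiclassical measurement has defect at least $c/n$, and at least $c(\log n)/n$ if $m=1$. Its MSE exceeds that of $\Pi_n$ by at least $c/n^2$, and by at least $c(\log n)/n^2$ if $m=1$.

This is proved in Appendix C. With feedback, larger groups do improve the order.

**Theorem 3.** There is $\kappa>0$, depending only on $k$, such that for every $m$ some adaptive $m$-semiclassical measurement satisfies

$$\varepsilon(M)\le\eta(M)\le Cn^{-\kappa m}.$$

Conversely, for fixed $m$ the infimum of the defect over this class is at least $n^{-m-1-o(1)}$.

This is proved in Appendix D. By Lemma 1, the excess error of $\bar M$ is at most $\varepsilon(M)(\sup W-\inf W)$. Thus groups of a fixed size attain any prescribed number of terms in the expansion of $\mathcal D^W(\Pi_n)$.

A device with quantum memory need not divide the samples into groups. Its defect is nevertheless bounded below by a power of $n$.

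**Theorem 4.** The infimum $\varepsilon_{n,D}$ of the defect over measurements of memory $D$ satisfies

$$c\,n^{-4k^2D^2-6}\le\varepsilon_{n,D}\le C\,n^{-\kappa\lfloor D^{1/(k-1)}\rfloor}.$$

For $D=2^q$, both exponents have size $2^{\Theta(q)}$ as $q$ grows. The proof is in Appendix E.

## 6 Conclusion

The measurement that is optimal for all monotone deviation measures can be realized with defect of order $n^{-2}$, and no smaller order, without storing any sample. Of the three terms in (1), semiclassical measurements attain one and adaptive measurements of single samples attain two. Adaptive measurements of sufficiently large fixed groups attain all three.

We have not determined the coefficient of the third order loss for single samples. The exact exponents in Theorems 3 and 4 for $m,D>1$ also remain open.

# Appendices

## A Proof of Lemmas 1 and 2

By the structure theorem for covariant measurements [1], $\bar M$ has a density with respect to $\nu$ whose value at $\phi$ commutes with the stabilizer of $\phi$. This stabilizer acts irreducibly and inequivalently on the ranges of the $P_j(\phi)$. Averaging preserves $p_j$, so

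$$\bar M(d\phi)=k_n\sum_jp_j\frac{P_j(\phi)}{\operatorname{tr}P_j(\phi)}\,\nu(d\phi).$$

The $j$-th term is $p_j$ times a measurement, which is $\Pi_n$ for $j=0$.

Under $\nu$, the variable $y=d_b^2$ has density $(k-1)y^{k-2}$. Also $\langle\psi^{\otimes n},P_j(\phi)\psi^{\otimes n}\rangle=\binom njy^j(1-y)^{n-j}$. This gives the Beta laws. They increase stochastically with $j$, since consecutive densities have ratio proportional to $y/(1-y)$. The error of $\bar M$ at every state is the $\nu$-average of the error of $M$. Lemma 1 follows.

For Lemma 2, condition on the record and normalize $\|F\|=1$. Take coordinates with $e_0=\phi$, and let $F_j$ be the part of $F$ of degree $j$ in $\psi_1,\dots,\psi_{k-1}$. Definition 2 gives $p_j=\mathbb E\|F_j\|^2$, which proves the first identity.

The monomials are orthogonal, with $\|\psi^\alpha\|^2=\alpha!/|\alpha|!$. Therefore

$$\mathbb E[\Delta^2\mid\text{record}]=k_n\sum_{i\ge1}\int|\partial_iF|^2d\nu=\frac{nk_n}{k_{n-1}}\sum_jj\|F_j\|^2 .$$

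Since $nk_n/k_{n-1}=n+k-1$, the second identity follows.

Fix all coordinates of $\xi\in\mathbb C^k$ except $\xi_i$. Then $|\partial_iF/F|\le\sum_l|\xi_i-w_l|^{-1}$, where the $w_l$ are at most $n$ roots. The complex Gaussian mean of $|\xi_i-w|^{-1}$ is bounded uniformly in $w$. By homogeneity, $\int|\Sigma|\,d\nu\le Cn$. Since $|dF(\psi)|\le n$,

$$\mathbb E|\Sigma|^3\le k_nn^2\cdot Cn\le Cn^{k+2}.$$

Now (4) follows from $\Delta\le|\Sigma|$ and Hölder's inequality. $\square$

## B Proof of Theorem 1 and its corollary

The assertions about $\mathcal D^W$ follow from (2), so it suffices to bound $\varepsilon$ and $\eta$.

### B.1 The lower bound

Refine the first POVM into $|u\rangle\langle u|\,\lambda(du)$, where $\lambda$ has total mass $k$. For $1\le l\le n$, let $E_l$ project onto the subspace of $\mathcal H_s^{(n-1)}$ with exactly $l-1$ factors equal to $u$. Its rank is $d_l=\binom{n-l+k-2}{k-2}$. Put

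$$Y=\sum_{l=1}^n\frac ln\,\theta_lE_l,\qquad \theta_1=\frac67,\quad\theta_2=\frac{36}{35},\quad\theta_l=1\ \ (l\ge3).$$

For a unit vector $\phi$, let $y=|\langle u,\phi\rangle|^2$, $v=\sqrt y\,\phi^{\otimes(n-1)}$ and $B_l=\binom nly^l(1-y)^{n-l}$. Since $B_1^2\le4B_0B_2$,

$$\langle v,Y^{-1}v\rangle=\sum_{l\ge1}\frac{B_l}{\theta_l}=1-B_0+\frac{B_1}6-\frac{B_2}{36}\le1 .$$

Hence $|v\rangle\langle v|\le Y$ for every $\phi$. Whatever POVM is used on the remaining samples, it follows that $p_0\le k\operatorname{tr}Y/k_n$.

The sum $\sum_l l\,d_l$ is the trace of the occupation number of $u$ on $\mathcal H_s^{(n)}$, so it equals $nk_n/k$. Using $d_2\le d_1$, we obtain

$$\varepsilon(M)\ge\frac k{nk_n}\Bigl(\frac{d_1}7-\frac{2d_2}{35}\Bigr)\ge\frac3{35}\frac{k\,d_1}{nk_n}=\frac3{35}\frac{k(k-1)}{(n+k-1)(n+k-2)}.$$

### B.2 The upper bound

We may assume that $n$ is large, and we may omit the final averaging. Fix $\psi$; all estimates below are uniform in it. Let $\mathcal F_t$ be the history up to time $t$. Put

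$$\delta_t=d_b(\chi_t,\psi),\qquad \delta=\delta_{n_1},\qquad \Lambda=1+2\sqrt n\,\delta .$$

We shall repeatedly use $\bigl||\langle u,\chi\rangle|-|\langle u,\psi\rangle|\bigr|\le2d_b(\chi,\psi)$ for unit vectors.

**Step 1: the preliminary estimate.** In the first stage, the conditional law of $u_t$ is $k|\langle u,\psi\rangle|^2Q_{\chi_{t-1}}(du)$. So $Y_t$ is bounded and has conditional mean $|\psi\rangle\langle\psi|$. The projection onto $\chi_t$ is a nearest rank one projection to $t^{-1}\sum_{s\le t}Y_s$. Hence

$$\delta_t\le\frac Ct\Bigl|\sum_{s\le t}\bigl(Y_s-|\psi\rangle\langle\psi|\bigr)\Bigr|.$$

Azuma's inequality gives, for $t\le n_1$ and every $p\ge1$,

$$\Pr(\delta_t>y)\le Ce^{-cty^2},\qquad \mathbb E[\Lambda^p\mid\mathcal F_t]\le C_p(1+t)^p.\tag{5}$$

For the second bound, estimate the first $t$ terms by $Ct$ and apply Azuma's inequality to the others.

Fix a sufficiently small $\delta_*>0$ depending only on $k$, and let $\mathcal G=\{\delta\le\delta_*\}$. Then $\Pr(\mathcal G^c)\le Ce^{-cn}$. Write $\|X\|_p=(\mathbb E[|X|^p;\mathcal G])^{1/p}$. By (4), it suffices to prove $\|\Delta\|_2\le Cn^{-1/2}$.

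**Step 2: reduction to three terms.** On $\mathcal G$, write $\psi=\psi_0(1,z)$, so that $|z|\le2\delta\le\Lambda/\sqrt n$. Euler's identity gives

$$\psi_0\Sigma=(n-T\cdot z,\ T),\qquad T=\nabla_z\log F(1,z).\tag{6}$$

Here $T=\sum_t T_t$, where $T_t$ consists of the last $k-1$ entries of $\psi_0\langle u_t,\cdot\rangle/\langle u_t,\psi\rangle$. When $a_t$ is defined, $T_t=a_t/(1+a_t\cdot z)$.

Put $R_t=T_t-b_t+(b_t\cdot z)b_t$. Then

$$R_t=(a_t\cdot z)^2\,T_t\ \text{ if }b_t=a_t,\qquad R_t=T_t\ \text{ otherwise},$$

and $T-A_n=-S_nz+\sum_t R_t$. Subtracting $(1-A_n\cdot z/n)(n,A_n)$ from (6), we find

$$\Delta\le C\Bigl(|S_nz|+\Bigl|\sum_{t\le n}R_t\Bigr|+\frac{|A_n|^2|z|}n\Bigr).\tag{7}$$

The next two steps prove

$$\|\Lambda A_{n_1}\|_4+\|\Lambda S_{n_1}\|_4\le C\sqrt n,\qquad \Bigl\|\sum_{t\le n_1}R_t\Bigr\|_2\le Cn^{-1/2}.\tag{8}$$

Call $t\le n_1$ *regular* if $\delta_{t-1}\le\delta_*$, and let $I_t$ be the indicator of this $\mathcal F_{t-1}$-measurable event.

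**Step 3: regular times.** At such times $|\langle u_t,\psi\rangle|\ge1/(2\sqrt k)$. Put $r=1/(8\sqrt k)$. For $|\xi-\psi|\le2r$ define, using principal logarithms,

$$g(u,\xi)=\log\frac{\langle u,\xi\rangle}{\langle u,\psi\rangle}-\log\langle\psi,\xi\rangle,\qquad L(\xi)=\sum_{t\le n_1}I_t\,g(u_t,\xi).$$

On the unit vectors with $|\langle u,\psi\rangle|\ge1/(2\sqrt k)$, the function $g$ is uniformly bounded and Lipschitz in $u$. It is holomorphic in $\xi$.

If $\chi_{t-1}=\psi$, the conditional mean of $g(u_t,\xi)$ is zero. Indeed, one can rotate the phase of the component of $u_t$ orthogonal to $\psi$ and use the mean value property. In general, $Q_{\chi_{t-1}}$ is the image of $Q_\psi$ under a unitary within $2\delta_{t-1}$ of the identity. So the conditional mean at a regular time is $O(\delta_{t-1})$.

By (5) and Azuma's inequality, $\mathbb E|L(\xi)|^p\le C_pn^{p/2}$. The sub-mean value inequality for $|L|^p$ gives the same bound for $L^*=\sup_{|\xi-\psi|\le r}|L(\xi)|$.

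On $\mathcal G$, take $\xi=\psi_0(1,w)$ with $|w-z|\le r$. Since $|\langle\psi,\xi\rangle-1|\le|z|$, the function

$$G(w)=\sum_{t\le n_1}I_t\log\frac{1+a_t\cdot w}{1+a_t\cdot z}$$

is bounded on this ball by $\Gamma=L^*+Cn|z|$. We have $\|\Gamma\|_p\le C_p\sqrt n$ for every $p$.

The choice of $\delta_*$ ensures that $|z|\le r/2$ and that $b_t=a_t$ at regular times. Their contributions to $A_{n_1}$, $S_{n_1}$ and $\sum R_t$ are, respectively,

$$\nabla G(0),\qquad-\nabla^2G(0),\qquad\nabla G(z)-\nabla G(0)-\nabla^2G(0)z .$$

By Cauchy's estimates, these are at most $C\Gamma$, $C\Gamma$ and $C\Gamma|z|^2$. Hölder's inequality shows that they satisfy (8).

**Step 4: the other times of the first stage.** Put $x_t=1/|\langle u_t,\psi\rangle|$ and $y_t=\min(x_t,\sqrt n)$. Since $Q_\chi\le C\nu$, we have $\Pr(x_t>x\mid\mathcal F_{t-1})\le Cx^{-4}$. Integration gives

$$\mathbb E[x_t^2y_t^4\mid\mathcal F_{t-1}]\le Cn,\qquad \mathbb E[y_t^8\mid\mathcal F_{t-1}]\le Cn^2.\tag{9}$$

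We have $|T_t|\le x_t$ and $1/x_t\le|\langle u_t,e_0\rangle|+2\delta$. If $|\langle u_t,e_0\rangle|\ge n^{-1/2}$, this implies $|a_t|\le\Lambda y_t$. Otherwise it implies $\Lambda y_t\ge\sqrt n$. In both cases, on $\mathcal G$,

$$|b_t|\le\Lambda y_t,\qquad |R_t|\le\Lambda^4x_ty_t^2/n .$$

Condition first on $\mathcal F_t$ and use (5). Then condition on $\mathcal F_{t-1}$ and use (9). Since $\Pr(I_t=0)\le Ce^{-ct}$, we get

$$\|(1-I_t)R_t\|_2\le Ct^4e^{-ct}n^{-1/2},\qquad \|(1-I_t)\Lambda b_t\|_8\le Ct^2e^{-ct}n^{1/4}.$$

Both bounds are summable in $t$. Together with $\sum|b_t|^2\le(\sum|b_t|)^2$, they complete the proof of (8).

**Step 5: the second stage.** Condition on $\mathcal F_{n_1}$ and assume $\mathcal G$. For $t>n_1$ we have $b_t=a_t$ and $|a_t|^2=k-1$. Let $\mathbb E_0$ be the uniform average over the $2k$ choices of $a=U\beta_i$, including the sign. For any function $f$,

$$\mathbb E[f(a_t)\mid\mathcal F_{t-1}]=\frac{\mathbb E_0\bigl[f(a)\,|1+a\cdot z|^2\bigr]}{1+|z|^2}.$$

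Odd functions have zero mean under $\mathbb E_0$. Thus $a_t$ has conditional mean $O(|z|)$. Also $|R_t|\le C|z|^2$, and its conditional mean is

$$\frac{\mathbb E_0\bigl[a\,(a\cdot z)^2\,\overline{(1+a\cdot z)}\bigr]}{1+|z|^2}=O(|z|^3).$$

The conditional $L^4$ norm of $A_n-A_{n_1}$ is therefore at most $C(\sqrt n+n|z|)$. The conditional $L^2$ norm of $\sum_{t>n_1}R_t$ is at most $C(\sqrt n|z|^2+n|z|^3)$. With (8), these bounds show that the last two terms of (7) have $L^2$ norm $O(n^{-1/2})$.

For the first term we use a drift argument, as in Hajek [14]. Write $S=S_{t-1}$. Since $\mathbb E_0[aa^{\mathsf T}]=-VV^{\mathsf T}$,

$$\operatorname{Re}\operatorname{tr}\bigl(S^*\,\mathbb E[a_ta_t^{\mathsf T}\mid\mathcal F_{t-1}]\bigr)\le-\sum_js_j+C|z||S|\le-\tfrac34|S| .$$

For $S\ne0$ we also have

$$|S_t|\le|S|+\frac{\operatorname{Re}\operatorname{tr}(S^*a_ta_t^{\mathsf T})}{|S|}+\frac{k^2}{2|S|}.$$

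So the increments of $|S_t|$ are bounded by $k$, and have conditional mean at most $-1/2$ when $|S|\ge2k^2$. For $\theta=1/(4k^2)$ it follows that

$$\mathbb E[e^{\theta|S_t|}\mid\mathcal F_{t-1}]\le e^{-\theta/4}e^{\theta|S_{t-1}|}+C .$$

There are at least $n/2$ steps. If $|S_{n_1}|\le n/8$, iteration gives $\mathbb E[e^{\theta|S_n|}\mid\mathcal F_{n_1}]\le C$. Otherwise $|S_n|\le|S_{n_1}|+kn\le C|S_{n_1}|^2/n$. In either case,

$$\mathbb E[|S_n|^2\mid\mathcal F_{n_1}]\le C\bigl(1+|S_{n_1}|^4/n^2\bigr).$$

Multiplying by $|z|^2\le\Lambda^2/n$ and using (8) gives $\|S_nz\|_2\le Cn^{-1/2}$. This proves Theorem 1. $\square$

### B.3 The corollary

For fixed $j$, $n$ times the Beta variable defining $r_j$ converges, with all its moments, to a Gamma variable of shape $j+k-1$. For each listed $W$, the ratio $r_1/r_0$ therefore tends to a limit greater than one.

For the powers, $r_0$ has order $n^{-\gamma/2}$, and Jensen's inequality gives

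$$r_j\le C\bigl((j+k-1)/n\bigr)^{\gamma/2}\le Cjr_0\qquad(j\ge1).$$

For the indicator, $r_j\le1$ and $r_0$ has a positive limit. Theorem 1 now gives both bounds, with constants that may depend on $\gamma$ or $t$. $\square$

## C Proof of Theorem 2

We may assume that $\varepsilon(M)$ is below any prescribed positive constant. For each $\psi$, choose a unit vector $e\perp\psi$. For the outcomes $u_1,\dots,u_{n/m}$, put

$$a_t=\frac{\langle u_t,e\rangle}{\langle u_t,\psi\rangle},\qquad S=m\sum_ta_t^2 .$$

Given $\psi$, the $a_t$ are independent and rotation invariant. Each $|a_t|^2$ is a ratio of independent Gamma variables of shapes $1$ and $m+1$, so $\Pr(|a_t|^2>y)=(1+y)^{-m-1}$.

For $m\ge2$, the symmetric variable $\operatorname{Re}(a_t^2)$ has finite positive variance. For $m=1$, its second moment truncated at $y$ is asymptotic to $\log y$. Put $s_n=\sqrt n$ in the first case and $s_n=\sqrt{n\log n}$ in the second. By the central limit theorem for slowly varying truncated variance [15, XVII.5], $\operatorname{Re}S/s_n$ has a nondegenerate normal limit. Thus $|S|\ge cs_n$ with probability at least $0.9$.

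Normalize $F\propto\prod_t\langle u_t,\cdot\rangle^m$ so that $\|F\|=1$ and $\|F-F_0\|\le\sqrt2\,\tau$, where $F_0=\langle\phi,\cdot\rangle^n$. Write $F(\psi+we)=\sum_j f_jw^j$. Differentiating its logarithm twice gives

$$f_0^2\,S=f_1^2-2f_0f_2 .$$

The functional $F\mapsto f_j$ has norm at most $n^{j/2}$. For $F_0$, the right side equals $f_1^2/n$, whose modulus is at most one. Therefore

$$|F(\psi)|^2|S|\le1+Cn\tau .$$

By Lemma 1, there is $c'>0$ such that $|F_0(\psi)|\ge2c'$ with probability at least $0.9$. By (3) and Markov's inequality, $\sqrt2\,\tau\le c'$ with probability at least $0.9$. On the intersection of the three events, $\tau\ge cs_n/n$. Hence $\varepsilon(M)\ge cs_n^2/n^2$.

The bounds on the MSE follow from (2), since $r_1-r_0\ge c/n$ by B.3. $\square$

## D Proof of Theorem 3

### D.1 The lower bound

Let $p$ be the polynomial observed on the first group, and let $Z$ be its zero set. Let $\mathcal E$ be the event $d_b(\psi,Z)\le r$, where $r=n^{-1/2}$. We first show that

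$$\Pr(\mathcal E)\ge cn^{-m-1}.\tag{10}$$

On a projective line not contained in $Z$, we have $|p|=\gamma\prod_id_b(\cdot,\zeta_i)\le\gamma$, with between $1$ and $m$ roots $\zeta_i$. A disc of radius $r$ on the line has normalized measure $r^2$. From this disc about $\zeta_1$, remove the discs of radius $r/\sqrt{2m}$ about all the roots. The remaining set has measure at least $r^2/2$, and $|p|^2\ge c\gamma^2r^{2m}$ on it. Averaging over lines gives $\int_{\mathcal E}|p|^2d\nu\ge cr^{2m+2}\int|p|^2d\nu$, which proves (10).

Now condition on the entire record, and put $\delta=d_b(\phi,Z)$. Since $F$ vanishes on $Z$, Bessel's inequality gives $(1-\delta^2)^n\le\tau^2$. Treating $\delta^2\le n^{-1/2}$ and $\delta^2>n^{-1/2}$ separately, we obtain

$$e^{-n\delta^2}\le C\tau^2+e^{-\sqrt n}.$$

Let $\Pr_0$ be the law $k_n|\langle\phi,\psi\rangle|^{2n}\nu(d\psi)$. By the definition of $\tau$,

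$$\Pr(\mathcal E\mid\text{record})\le2\tau^2+2\Pr\nolimits_0(\mathcal E).$$

Under $\Pr_0$, the variable $x=nd_b^2(\psi,\phi)$ has density at most $Cx^{k-2}e^{-x}$. On $\mathcal E$ we have $\sqrt n\,\delta\le\sqrt x+1$. Markov's inequality gives $\Pr_0(\mathcal E)\le C_se^{-sn\delta^2}$ for every $0<s<1$. Averaging and using Jensen's inequality, we get

$$cn^{-m-1}\le C_s\bigl(\varepsilon(M)^s+e^{-s\sqrt n}\bigr).$$

Since $s$ may be arbitrarily close to one, the lower bound follows.

### D.2 The upper bound

We prove $\eta(M)\le Cn^{k+2-m/300}$ for all $m\ge m_0(k)$. This suffices, since Theorem 1 covers any bounded range of $m$.

Put $\ell=\lfloor m/60\rfloor$. For power series in $w\in\mathbb C^{k-1}$, write $p\equiv p'$ if their terms of degree at most $\ell$ agree. Let $v(p)$ be the vector of coefficients of these terms.

**First stage.** Choose $n_1\in[\sqrt n,\sqrt n+m]$ so that $m$ divides $n-n_1$. Divide $n_1$ samples into groups of sizes $m_t\in\{m-1,m\}$, and measure them by $\Pi_{m_t}$, with outcomes $u_t$. Let $e_0$ be a top eigenvector of $\sum_t|u_t\rangle\langle u_t|$. Define $a_t$ and $z$ in the corresponding coordinates, as before.

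The mean of $|u_t\rangle\langle u_t|$ is $(m_t|\psi\rangle\langle\psi|+I)/(m_t+k)$. The law of $|\langle u_t,\psi\rangle|^2$ is $\mathrm{Beta}(m_t+1,k-1)$. By Hoeffding's inequality and a union bound, outside an event of probability $Cn^{1/2-m/5}$,

$$|z|\le n^{-1/5},\qquad |a_t|\le2n^{1/10}\ \text{ for all }t.\tag{11}$$

Let $\zeta$ be a primitive $(\ell+1)$-th root of unity. Form a list containing $m_t$ copies of $1+\zeta^ja_t\cdot w$ for every $t$ and $1\le j\le\ell$. Its length is $\ell n_1$. The product of its entries with the polynomial of the first stage is

$$\prod_t\bigl(1-(-a_t\cdot w)^{\ell+1}\bigr)^{m_t}\equiv1 .\tag{12}$$

**Second stage.** Weights $\omega\ge0$ and polynomials $p(w)$ of degree at most $m$ define a POVM on $\mathcal H_s^{(m)}$ if

$$\sum\omega|p(w)|^2=(1+|w|^2)^m=\sum_{|\beta|\le m}B_\beta|w^\beta|^2,\qquad B_\beta=\frac{m!}{(m-|\beta|)!\,\beta!}.\tag{13}$$

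An outcome then has probability $\omega|p(z)|^2/(1+|z|^2)^m$.

Let $B=\operatorname{diag}(B_\beta)_{|\beta|\le\ell}$, and take the points $h_i$ given by Lemma 3 below. For $\alpha\in\mathbb C^{k-1}$, put

$$f_i(w)=\Bigl(\frac{1+(\alpha+h_i/n)\cdot w}{1+\alpha\cdot w}\Bigr)^n .$$

As $\alpha\to0$ and $n\to\infty$, we have $v(f_i)\to v(e^{h_i\cdot w})$. By Lemma 3 and continuity, there is $0<\alpha_*\le1/2$ with the following property for large $n$. If $|\alpha|\le\alpha_*$, every Hermitian $B'$ with $|B'-B|\le\alpha_*$ can be written as

$$B'=\sum_i\omega_i\,v(f_i)v(f_i)^*,\qquad\omega_i>0.$$

Start with $\alpha=0$. For the next group, let $1+b\cdot w$ be the first entry still on the list. Give it the weight $\omega_0=\alpha_*/(1+|b|^2)$. If the list is empty, put $\omega_0=0$ and $b=0$. Apply the preceding property to

$$B'=B-\omega_0\,v(1+b\cdot w)\,v(1+b\cdot w)^*.$$

The constant coefficient gives $\Omega:=\sum_{i\ge1}\omega_i=1-\omega_0\ge1/2$.

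For each $i\ge1$, truncate $f_i$ at degree $\ell$ and add

$$\sum_{\ell<|\beta|\le m}\pm\sqrt{B_\beta/\Omega}\;w^\beta .$$

Share the weight $\omega_i$ equally among all choices of signs. These polynomials, together with $1+b\cdot w$, satisfy (13). Those derived from the $f_i$ have constant term $1$ and coefficients bounded by $C$.

Measure the group with this POVM. If $1+b\cdot w$ occurs, delete it from the list. If an outcome derived from $f_i$ occurs, replace $\alpha$ by $\alpha+h_i/n$. After the last group, output $\langle\phi,\cdot\rangle\propto(1,\alpha)$. If some $a_t$ is undefined, or if $|\alpha|$ ever exceeds $\alpha_*$, finish arbitrarily.

**Probability of success.** Assume (11). The linear coefficient of $f_i$ is $h_i$, so (13) gives $\sum_{i\ge1}\omega_ih_i=-\omega_0b$, of modulus at most $\alpha_*/2$. The increments of $n\alpha$ are thus bounded, with conditional mean of modulus at most $\alpha_*/2+C|z|$. There are at most $n/m$ of them. By Azuma's inequality, $|\alpha|$ ever exceeds $\alpha_*$ with probability at most $Ce^{-cn}$.

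Until then, each group deletes an entry from a nonempty list with conditional probability at least $cn^{-1/5}$. There are at least $n/(2m)$ groups and only $O(\sqrt n)$ entries. Chernoff's bound shows that the list survives with probability at most $Ce^{-cn^{4/5}}$.

Let $\mathcal G$ be the event that (11) holds, $|\alpha|\le\alpha_*$ throughout, and the list is exhausted. We have shown that $\Pr(\mathcal G^c)\le Cn^{1/2-m/5}$.

**The defect.** On $\mathcal G$, normalize $F(1,0)=1$. The factors $f_i$ telescope, so (12) gives $F(1,w)\equiv(1+\alpha\cdot w)^n$.

On the ball $|w|\le n^{-1/10}/4$, each of the at most $n$ factors of $F(1,w)$ lies within $1/2$ of $1$. Hence

$$H(w)=\log F(1,w)-n\log(1+\alpha\cdot w)$$

is holomorphic there, is bounded by $Cn$, and vanishes to order $\ell+1$ at zero. Schwarz's lemma gives $|H(w)|\le Cn^{1-(\ell+1)/10}$ for $|w|\le2n^{-1/5}$. By (6) and Cauchy's estimate,

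$$\Delta\le C|\nabla H(z)|\le Cn^{11/10-\ell/10}.$$

Inequality (4) now gives

$$\eta(M)\le Cn^{6/5-\ell/5}+Cn^{k+7/6-m/15}\le Cn^{k+2-m/300}.\qquad\square$$

**Lemma 3.** If $m\ge m_0(k)$, there are finitely many $h_i\in\mathbb C^{k-1}$ such that the matrices $v(e^{h_i\cdot w})v(e^{h_i\cdot w})^*$ span the Hermitian matrices, and $B$ is a combination of them with strictly positive coefficients.

**Proof.** Put $d=k-1$ and $v_h=v(e^{h\cdot w})=(h^\beta/\beta!)_{|\beta|\le\ell}$. The matrices $v_hv_h^*$ span, because the monomials in $h,\bar h$ are linearly independent. It suffices to show that $B$ is interior to the convex cone they generate. One can then subtract small positive multiples of a finite spanning family and remain in the cone.

By separation, we must show that $\operatorname{tr}XB>0$ whenever $X\neq0$ is Hermitian and $v_h^*Xv_h\ge0$ for all $h$. The mean of $v_h^*Xv_h$ over the sphere $|h|^2=R$ is

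$$P(R)=\sum_\beta X_{\beta\beta}\frac{(d-1)!\,R^{|\beta|}}{\beta!\,(d+|\beta|-1)!}.$$

This is a nonzero polynomial, nonnegative for $R\ge0$.

Put $\mu=m+d$ and $f(R)=\mu!\,R^{-\mu/2}J_\mu(2\sqrt R)$. We use the following classical facts about the Bessel function $J_\mu$ and its positive zeros $j_l$ [16, Chapters II, XIII, XV]:

$$\int_0^\infty R^{s-1}f(R)\,dR=\frac{\mu!\,\Gamma(s)}{\Gamma(\mu+1-s)}\quad(0<s<\mu/2),\qquad |J_\mu|\le1,$$

$$f(R)=\prod_l\Bigl(1-\frac{4R}{j_l^2}\Bigr),\qquad j_l>\mu,\qquad\sum_l\frac4{j_l^2}=\frac1{\mu+1}.$$

By the first formula, $\operatorname{tr}XB$ is a positive multiple of $\int_0^\infty R^{d-1}P(R)f(R)\,dR$.

Substitute $R=\mu^2y/8$. The product formula gives $f\ge e^{-\mu/4}$ for $0\le y\le1$, and $f\ge0$ for $1\le y\le2$. For $y\ge2$, Stirling's formula gives

$$|f|\le e\sqrt\mu\,(2/e)^\mu\,(y/2)^{-\mu/2}.$$

Let $Q(y)$ be the multiple of $R^{d-1}P(R)$ with $\int_0^1Q\,dy=1$. Its degree $L$ is at most $\mu/50$ for large $m$. Expanding this nonnegative polynomial in Legendre polynomials on $[0,1]$ gives $Q(y)\le(L+1)^2(4y)^L$ for $y\ge1$. Therefore

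$$\int_0^\infty Qf\,dy\ge e^{-\mu/4}-2e\sqrt\mu\,(L+1)^2\,8^{\mu/50}(2/e)^\mu .$$

This is positive for large $\mu$, because $1-\log2-(\log8)/50>0.26$. $\square$

## E Proof of Theorem 4

The first $j$ samples of a group lie in $\mathcal H_s^{(j)}$. A group of size $m$ can therefore be measured with memory $k_{m-1}\le m^{k-1}$. The upper bound follows from Theorem 3.

For the lower bound, refine all instruments into single Kraus operators, and fix the record of the first $n-1$ steps. The memory then holds an unnormalized vector $V(\psi)\in\mathbb C^D$, which is a homogeneous polynomial of degree $n-1$ in $\psi$. The last step is a POVM on $\mathbb C^D\otimes\mathcal H$.

By Carathéodory's theorem, we may replace this POVM by one with at most $N=k^2D^2+1$ effects $|x_i\rangle\langle x_i|$, without changing the contribution of the fixed record to the defect. Decompose orthogonally

$$F_i(\psi):=\langle x_i,V(\psi)\otimes\psi\rangle=\beta_i(f_i\cdot\psi)^n+E_i(\psi),$$

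where $f_i$ is the unit row representing the $i$-th estimate. Normalize $\sum_i\|F_i\|^2=1$ and put $\sigma^2=\sum_i\|E_i\|^2$. By (3), the defect is an average of $\sigma^2$. It suffices to prove $\sigma\ge cn^{-2N-1}$.

We may assume $\sigma^2\le1/2$, and hence, after renumbering, $|\beta_1|^2\ge1/(2N)$. Choose coordinates and phases so that $f_i=(\gamma_i,g_i)$ with $\gamma_i\ge0$ and $f_1=(1,0)$.

Let $K$ be a large constant. By the pigeonhole principle, there is $s\in[K^{-N}/n,\ K^{-1}/n]$ such that every index is either *near*, with $|g_i|\le s$, or *far*, with $|g_i|>Ks$. Let $N'$ be the number of far indices. For $\xi=(\xi_0,\xi')$, put

$$l_i(\xi)=\xi_0-\gamma_i\frac{\langle g_i,\xi'\rangle}{|g_i|^2}\quad(i\text{ far}),\qquad H(\xi)=\xi_1\,\xi_0^{\,n-2N'}\prod_{i\text{ far}}l_i(\xi)^2 .$$

We have $l_i(f_i)=0$ and $\|l_i\|=1/|g_i|$. Thus $\|H\|\le(Ks)^{-2N}$, and $\nabla H(f_i)=0$ for far $i$.

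For near $j$, we have $\gamma_j^n=1+O(1/K)$ and $l_i(f_j)=1+O(1/K)$. Differentiating the product gives

$$\partial_1H(f_j)=1+O(1/K),\qquad \partial_0H(f_j)=O(ns)=O(1/K),\tag{14}$$

with constants depending only on $N$.

Write $x_i=\sum_jx_{ij}\otimes e_j$. Completeness of the POVM gives $\psi_jV(\psi)=\sum_ix_{ij}F_i(\psi)$. Consequently

$$\sum_i(x_{i0}\psi_1-x_{i1}\psi_0)F_i(\psi)=0.\tag{15}$$

Consider the linear functional on forms of degree $n+1$ which sends $(\xi\cdot\psi)^{n+1}$ to $H(\xi)$. Its norm is $\|H\|$, and it sends $\psi_j(\xi\cdot\psi)^n$ to $\partial_jH(\xi)/(n+1)$. Apply it to (15). By (14) and $|x_i|\le1$,

$$\Bigl|\sum_{i\text{ near}}\beta_ix_{i0}\Bigr|\le\frac CK+C_K\,n^{2N+1}\sigma .$$

On the other hand, $|V(e_0)|^2=\sum_i|F_i(e_0)|^2\le1$. The left side is therefore at least

$$\operatorname{Re}\sum_{i\text{ near}}\bar\beta_i\langle x_{i0},V(e_0)\rangle=\operatorname{Re}\sum_{i\text{ near}}\bar\beta_i\bigl(\beta_i\gamma_i^n+E_i(e_0)\bigr)\ge\frac1{2N}-\sigma .$$

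Choosing $K$ with $C/K\le1/(4N)$ gives $\sigma\ge cn^{-2N-1}$. $\square$
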